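# THE RATIO 0.5 IS OPTIMAL FOR MAX DICUT WITH GIVEN SIZES OF PARTS UNLESS NP HAS QUASI-POLYNOMIAL TIME ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX DICUT WITH GSP the input is an arc-weighted directed graph on $n$ vertices and an integer $p$, and the goal is a heaviest directed cut $\delta(X)$ with $|X|=p$. Ageev, Hassin, and Sviridenko gave a 0.5-approximation algorithm for this problem. We prove that their ratio is the best possible constant, assuming only that NP does not have deterministic quasi-polynomial time algorithms. Under this assumption even the ratio $1/2+2^{-(\log n)^{1/60}}$ is out of reach, already for acyclic graphs with three layers and unit weights. The proof is a deterministic reduction from graph 3-coloring. It rests on a label cover instance whose projections are almost injective on every list of labels of moderate size. We obtain this instance by evaluating polynomials on matrices that act as lossless hash functions both from the left and from the right.

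**Key words.** hardness of approximation, directed cut, cardinality constraint, label cover, lossless expander

**AMS subject classifications.** 68Q17, 68W25, 05C85, 90C27

## 1. Introduction.

For a directed graph $G=(V,A)$ and a set $X\subseteq V$, let $\delta(X)$ consist of the arcs with tail in $X$ and head outside $X$. Given nonnegative arc weights, MAX DICUT asks for a set $X$ that maximizes the weight of $\delta(X)$. In the version with given sizes of parts, MAX DICUT WITH GSP, the input also contains an integer $p$, and only sets with $|X|=p$ are feasible. Ageev, Hassin, and Sviridenko [AHS01] approximated this version within a factor of 0.5, using the pipage rounding of [AS99] and a description of the basic solutions of a linear relaxation.

For the neighboring problems, semidefinite programming does much better. MAX DICUT can be approximated within 0.87446, and under the Unique Games Conjecture it cannot be approximated within 0.87461 [BHPZ23]. For MAX CUT WITH GSP, the method of Raghavendra and Tan [RT12] gives a ratio of about 0.858, and Austrin and Stanković [AS19] proved a numerically matching bound under the same conjecture. (A proof of the conjecture has recently been announced [Op26]; we do not use it.) The bound of [AS19] passes to MAX DICUT WITH GSP when each edge is replaced by two opposite arcs. It is the strongest published bound for this problem that we know of, and it leaves the whole interval from 0.5 to 0.858 undecided.

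Our main result closes this interval at its lower end. Let QP be the class of languages decidable in deterministic time $2^{(\log n)^{O(1)}}$. Logarithms are binary.

**THEOREM 1.1.** *Suppose that* $\mathrm{NP}\not\subseteq\mathrm{QP}$. *Then no deterministic quasi-polynomial time algorithm approximates* MAX DICUT WITH GSP *on all sufficiently large $n$-vertex graphs within a factor of*

$$\frac12+2^{-(\log n)^{1/60}}.$$

*This holds even for simple graphs with unit weights and a partition $V=V_1\cup V_2\cup V_3$ such that every arc goes from $V_1$ to $V_2$ or from $V_2$ to $V_3$. It also holds when the constraint $|X|=p$ is replaced by $|X|\le p$.*

Together with [AHS01], this shows that the approximation threshold of MAX DICUT WITH GSP is exactly $1/2$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. Our reduction has quasi-polynomial size, so we do not obtain this conclusion from $\mathrm P\ne\mathrm{NP}$ alone. The number $p$ is part of the input, and we make no claim about instances in which $p/n$ is a fixed constant.

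The main obstacle is familiar from the densest subgraph problem. A single cardinality constraint does not force a solution to choose one label for each variable of the source instance. The solution may instead spend its budget on many labels for a few variables. For densest subgraph this obstacle was overcome by Khot [Kh06], assuming that NP has no randomized subexponential algorithms, and by Manurangsi [Ma17], assuming that 3SAT needs nearly exponential time. Other approaches rely on new conjectures [RS10, CDGT22].

We remove the incentive to concentrate. In our label cover instance, different labels from any list of moderate size almost always have different projections, so every extra label has to be paid for. The projections are built from the lossless expanders of Guruswami, Umans, and Vadhan [GUV09]. The new ingredient is a two-sided version of these expanders (Theorem 4.1), which can be combined with the classical axis-parallel low-degree test [BFL91, FGLSS96].

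Section 2 describes the properties that we need from a label cover instance and shows how to amplify its gap. Section 3 turns such an instance into a directed graph. Sections 4 and 5 construct the instance and complete the proof.

## 2. Lossless label cover: A general scheme.

Throughout the paper, $m$ is an integer larger than a suitable absolute constant. It will be logarithmic in the size of the input to the reduction. Expectations over finite sets are uniform.

A finite family $(\pi_\alpha)$ of maps on a set $\Sigma$ is *$(K,\eta)$-lossless* if the following holds. For every probability distribution $\mu$ on $\Sigma$ supported on at most $K$ points, there are sets $I_\alpha\subseteq\Sigma$ such that $\pi_\alpha$ is injective on $I_\alpha$ and

$$\mathbb E_\alpha\,\mu(\Sigma\setminus I_\alpha)\le\eta .$$

A *label cover instance* $\Lambda$ consists of a simple biregular bipartite graph $(L,R,E)$ with left degree $D$, nonempty finite label sets $\Sigma_\ell$ for $\ell\in L$, a finite label set $\Gamma$ for the vertices of $R$, and a map $\pi_e:\Sigma_\ell\to\Gamma$ for each edge $e=\ell v$. A labeling *satisfies* $e$ if $\pi_e$ takes the label of $\ell$ to the label of $v$. We call $\Lambda$ *satisfiable* if some labeling satisfies all edges. We call it *far* if every labeling violates at least an $m^{-5/2}$ fraction of the edges.

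In this section and the next we assume three conditions.

*Size condition:* $|L|\le 2^{m^2}$, and all vertices and labels are strings of $O(m^{40})$ bits.

*Mixing condition:* for all functions $\Phi:L\to\mathbb R$ and $\Psi:R\to\mathbb R$,

$$\mathbb E_{\ell}\,|\Phi(\ell)-\mathbb E\Phi|\le 8m^2\,\mathbb E_{\ell v\in E}\,|\Phi(\ell)-\Psi(v)|. \tag{2.1}$$

*Lossless condition:* for every $\ell\in L$, the maps $\pi_e$ on the $D$ edges at $\ell$ form a $(2^{m^{18}},2^{-m/2})$-lossless family.

We first prove an inequality for fractional labelings and then take its powers. This follows the pattern of the analytic approaches to parallel repetition in [FL92, DS14]. Here the mass of a labeling is constrained only globally, and the extra exponent $\theta$ below compensates for that. Put $\theta=m^{-13}$.

**LEMMA 2.1.** *Let $\Lambda$ be far. Let $\varphi,\psi\ge0$ satisfy*

$$\mathbb E_\ell\sum_{a\in\Sigma_\ell}\varphi(\ell,a)=\mathbb E_v\sum_{b\in\Gamma}\psi(v,b)=1.$$

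*For each edge $e=\ell v$, let $I_e\subseteq\Sigma_\ell$ be a set on which $\pi_e$ is injective. Then*

$$\mathbb E_{e=\ell v}\sum_{a\in I_e}\varphi(\ell,a)^{1/2+\theta}\,\psi(v,\pi_e(a))^{1/2}\le 1-m^{-14}. \tag{2.2}$$

*Proof.* Write $\sum'$ for $\mathbb E_e\sum_{a\in I_e}$, with $\varphi$ and $\psi$ evaluated as in (2.2). Biregularity and injectivity give $\sum'\varphi\le1$ and $\sum'\psi\le1$. Also $\varphi\le|L|\le\exp(m^2)$.

Let $\beta=\sum'\sqrt{\varphi\psi}$. If $\beta\le1-m^{-10}/2$, then the left side of (2.2) is at most

$$\exp(\theta m^2)\,\beta\le\exp(m^{-11}-m^{-10}/2)\le1-m^{-14}.$$

So assume that $\beta>1-m^{-10}/2$, and put $\omega=\sum'\min\{\varphi,\psi\}$. By the Cauchy–Schwarz inequality,

$$\beta^2\le\omega\sum\nolimits'\max\{\varphi,\psi\}\le\omega(2-\omega).$$

Hence $(1-\omega)^2\le1-\beta^2\le m^{-10}$.

Let $\Phi(\ell)$ and $\varphi^*(\ell)$ be the sum and the maximum of $\varphi(\ell,\cdot)$. Define $\Psi(v)$ and $\psi^*(v)$ from $\psi$ in the same way. For $e=\ell v$ put

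$$d_e=\Phi(\ell)+\Psi(v)-2\sum_{a\in I_e}\min\{\varphi(\ell,a),\psi(v,\pi_e(a))\}.$$

Then $\mathbb E\,d_e=2-2\omega\le2m^{-5}$. The number $d_e$ is the $\ell_1$-distance between the vectors $\varphi(\ell,\cdot)$ and $\psi(v,\cdot)$ when each $a\in I_e$ is identified with $\pi_e(a)$ and all other labels are kept distinct. Therefore

$$|\Phi(\ell)-\Psi(v)|\le d_e,\qquad|\varphi^*(\ell)-\psi^*(v)|\le d_e. \tag{2.3}$$

With $c=\mathbb E\varphi^*$, the mixing condition now yields

$$\mathbb E|\Phi-1|\le16m^{-3},\qquad\mathbb E|\varphi^*-c|\le16m^{-3}. \tag{2.4}$$

We claim that $c<2/3$. Suppose otherwise, and give every vertex a label of maximum mass. If $e=\ell v$ is violated, then the two chosen labels are not identified with each other. Thus, by (2.3),

$$d_e\ge\varphi^*(\ell)-(\Psi(v)-\psi^*(v))\ge2\varphi^*(\ell)-\Phi(\ell)-2d_e .$$

So on every violated edge

$$3d_e+2|\varphi^*(\ell)-c|+|\Phi(\ell)-1|\ge2c-1\ge1/3 .$$

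The left side has mean at most $54m^{-3}$. Hence the fraction of violated edges is at most $162m^{-3}<m^{-5/2}$. This is impossible because $\Lambda$ is far, and the claim follows.

Let $L'=\{\ell:\varphi^*(\ell)>3/4\}$. By the claim and (2.4), $|L'|/|L|\le192m^{-3}$, and so $\zeta=\mathbb E[\Phi\mathbf 1_{L'}]\le208m^{-3}$. Consequently

$$\mathbb E_\ell\sum_a\varphi(\ell,a)^{1+2\theta}\le(1-\zeta)(3/4)^{2\theta}+\zeta\exp(2\theta m^2)\le1-\frac\theta2+4\zeta\theta m^2\le1-\frac\theta4 .$$

By the Cauchy–Schwarz inequality, the left side of (2.2) is at most $(1-\theta/4)^{1/2}\le1-m^{-14}$. □

We now pass to a product. Put

$$t=m^{16},\qquad s=|L|^t,\qquad k=|R|^t,$$

$$U=\{(\ell,a):\ell\in L,\ a\in\Sigma_\ell\}^t,\qquad W=(R\times\Gamma)^t.$$

Let $u=((\ell_i,a_i))_{i\le t}\in U$. Every choice of edges $e_i=\ell_iv_i$ gives a *neighbor* $y=((v_i,\pi_{e_i}(a_i)))_{i\le t}\in W$ of $u$. Thus $u$ has exactly $D^t$ neighbors. For nonempty $S\subseteq U$, let $\mu_S$ be the distribution of a uniformly random neighbor of a uniformly random element of $S$.

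**THEOREM 2.2.** (a) *If $\Lambda$ is satisfiable, then there are $S\subseteq U$ and $T\subseteq W$ with $|S|=s$ and $|T|=k$ such that $T$ contains all neighbors of the elements of $S$.*

(b) *If $\Lambda$ is far, then for all $S\subseteq U$ with $|S|=s$ and all $T\subseteq W$,*

$$\mu_S(T)\le t\,2^{-m/2}+\exp(-m^2)\sqrt{|T|/k}. \tag{2.5}$$

*Proof.* For (a), take the tuples that agree with a satisfying labeling.

For (b), assume that $T\neq\emptyset$. Draw $u\in S$, the edges $e_i$, and the neighbor $y$ as in the definition of $\mu_S$. Fix $i$, and condition on $\ell_i=\ell$. The label $a_i$ then takes at most $s\le2^{m^{18}}$ values, and $e_i$ is a uniform edge at $\ell$, independent of $a_i$. The lossless condition therefore provides sets $I_e^i$ on which the maps $\pi_e$ are injective, such that

$$\Pr[a_i\notin I^i_{e_i}]\le2^{-m/2}.$$

(If $\ell_i=\ell$ has probability zero, take empty sets on the edges at $\ell$.) The union of these $t$ events accounts for the first term of (2.5).

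Since $sD^t=|E|^t$, the probability that none of these events occurs and $y\in T$ equals

$$\mathbb E_{e_1,\dots,e_t}\sum_{a_1\in I^1_{e_1}}\cdots\sum_{a_t\in I^t_{e_t}}\mathbf 1_S(u)\,\mathbf 1_T(y). \tag{2.6}$$

Here the $e_i$ are independent uniform edges, and $u$ and $y$ are determined by the $e_i$ and $a_i$.

Let $\varphi_i$ be $|L|$ times the conditional probability of the coordinate $u_i$ given $u_1,\dots,u_{i-1}$, under the uniform distribution on $S$. Let $\psi_i$ be $|R|$ times the conditional probability of $y_i$ given $y_1,\dots,y_{i-1}$, under the uniform distribution on $T$. For prefixes of probability zero, use arbitrary distributions. Because $|S|=|L|^t$, we have

$$\prod_i\varphi_i=\mathbf 1_S(u),\qquad\prod_i\psi_i=\frac k{|T|}\,\mathbf 1_T(y).$$

Hence

$$\mathbf 1_S(u)\,\mathbf 1_T(y)=\sqrt{|T|/k}\;\prod_{i=1}^t\varphi_i^{1/2+\theta}\psi_i^{1/2}.$$

Substitute this into (2.6). For fixed $(e_j,a_j)_{j<i}$, the functions $\varphi_i$ and $\psi_i$ satisfy the hypotheses of Lemma 2.1. Apply the lemma for $i=t,t-1,\dots,1$ in turn. This bounds (2.6) by

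$$\sqrt{|T|/k}\,(1-m^{-14})^t\le\exp(-m^2)\sqrt{|T|/k}.\qquad\square$$

## 3. Application: MAX DICUT WITH GSP.

By Theorem 2.2, the distribution $\mu_S$ can be concentrated on $k$ points in the satisfiable case, and it is always much more spread out in the far case. We use hashing to make it nearly uniform in the far case. The same step appears in the reduction of Goldreich, Sahai, and Vadhan [GSV99] from entropy approximation to distance from uniformity.

Put

$$\varepsilon=2^{-m/3},\qquad\lambda=\lceil\log k\rceil+m,\qquad\kappa=\max\{\lambda,\lceil\log|W|\rceil\}.$$

Identify $W$ with a subset of $\mathrm{GF}(2^\kappa)$. Let $\mathcal H$ be the family of $2^\kappa$ maps, indexed by $\gamma\in\mathrm{GF}(2^\kappa)$, that send $y$ to the first $\lambda$ bits of $\gamma y$. Two distinct elements of $W$ collide under a random $h\in\mathcal H$ with probability $2^{-\lambda}$.

Let $Z=\mathcal H\times\{0,1\}^\lambda$. Let $\nu_S$ be the distribution of $(h,h(y))\in Z$, where $h$ is uniform and $y$ is drawn independently from $\mu_S$.

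**LEMMA 3.1.** *If $\Lambda$ is far and $|S|=s$, then $\nu_S(B)\le|B|/|Z|+\varepsilon$ for every $B\subseteq Z$.*

*Proof.* Let $T=\{y:\mu_S(y)>2^{-4m}/k\}$. Then $|T|\le2^{4m}k$, and (2.5) gives $\mu_S(T)\le\varepsilon/2$.

The rest is the leftover hash argument [ILL89]. Restrict $\mu_S$ to $W\setminus T$. Let $\rho\le1$ be the total mass of this restriction, and let $\nu'$ be the measure that it induces on $Z$. Counting collisions, we get

$$\sum_{z\in Z}\nu'(z)^2\le\frac1{|\mathcal H|}\left(\frac{2^{-4m}}k+\rho^22^{-\lambda}\right).$$

Thus $\sum_z(\nu'(z)-\rho/|Z|)^2\le2^{-4m}/(k|\mathcal H|)$. By the Cauchy–Schwarz inequality,

$$\sum_z\big|\nu'(z)-\rho/|Z|\big|\le\sqrt{2^{\lambda-4m}/k}\le\sqrt{2^{1-3m}}\le\varepsilon/2.$$

Finally, $\nu_S(B)\le\nu'(B)+\mu_S(T)$. □

We now define the graph $G$. It has the three-layer shape of Example 1 in [AHS01], with the first complete bipartite graph replaced by the hashed neighbor relation. Put

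$$J=2^m|Z|,\qquad\Delta=D^t|\mathcal H|,\qquad C=sJ\Delta,\qquad p=sJ+|Z|.$$

The layers are as follows.

- $V_1$ consists of $J$ copies of each $u\in U$, together with $|Z|$ isolated vertices.
- $V_2=Z$.
- $V_3$ consists of $C/|Z|=2^ms\Delta$ vertices.

There is one arc from a copy of $u$ to $(h,z)\in V_2$ whenever $z=h(y)$ for some neighbor $y$ of $u$. All arcs from $V_2$ to $V_3$ are present. Every arc has unit weight.

**THEOREM 3.2.** (a) *If $\Lambda$ is satisfiable, then $|\delta(X)|\ge(2-2\varepsilon)C$ for some $X$ with $|X|=p$.*

(b) *If $\Lambda$ is far, then $|\delta(X)|\le(1+2\varepsilon)C$ for every $X$ with $|X|\le p$.*

*The graph $G$ can be constructed from $\Lambda$ in time $2^{O(m^{56})}$.*

*Proof.* (a) Take $S$ and $T$ from Theorem 2.2(a), and let $B=\{(h,h(y)):h\in\mathcal H,\ y\in T\}$. Then $|B|\le k|\mathcal H|\le2^{-m}|Z|$. Let $X$ consist of all copies of the elements of $S$, the set $Z\setminus B$, and $|B|$ isolated vertices. Then $|X|=p$.

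Since $D^t\le k$, the outdegree of each copy is at least

$$|\mathcal H|\left(D^t-\binom{D^t}2 2^{-\lambda}\right)\ge(1-2^{-m})\Delta.$$

All arcs leaving the chosen copies end in $B$, so they contribute at least $(1-2^{-m})C$ to the cut. The arcs from $Z\setminus B$ to $V_3$ also contribute at least $(1-2^{-m})C$.

(b) Put $B=Z\setminus X$. At most $(1-|B|/|Z|)C$ arcs of $\delta(X)$ start in $V_2$.

A copy of $u$ sends at most $\Delta\,\nu_{\{u\}}(B)$ arcs into $B$. Let $S$ consist of $s$ elements of $U$ with the largest values of $\nu_{\{u\}}(B)$. The set $X$ contains at most $sJ+|Z|$ copies. By Lemma 3.1, the number of arcs of $\delta(X)$ that start in $V_1$ is therefore at most

$$sJ\Delta\,\nu_S(B)+|Z|\Delta\le\big(|B|/|Z|+\varepsilon+2^{-m}\big)C.$$

Adding the two bounds proves (b).

By the size condition, $\log|U|$, $\log|W|$, and $\kappa$ are $O(tm^{40})=O(m^{56})$. This gives the time bound. □

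It remains to construct $\Lambda$. The following example shows why the usual low-degree test does not suffice.

*Example* 1. Let $F$ be a field with $q$ elements, where $m\ge5$. Let the left vertices be the axis-parallel lines of $F^m$, labeled by polynomials of degree at most 3. Let the right vertices be the points of $F^m$, labeled by elements of $F$, and let the projections be evaluations. Choose $|L|/q^4$ lines, and take all $q^4$ labels on each of them. These $|L|$ labeled lines have at most $|L|/q^2$ labeled points as neighbors. This is far fewer than the $|R|$ labeled points used by a consistent labeling. The saving occurs because evaluation at a point is far from injective on the chosen lists.

## 4. The structure of the labels.

Let $q=2^m$ and $F=\mathrm{GF}(q)$. The next theorem lets us replace the powers $\alpha^i$ by matrices in such a way that evaluation becomes lossless, while the ordinary value can still be read off. We use the convention $0^0=1$.

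**THEOREM 4.1.** *There are an $F$-algebra $\mathcal A$ of square matrices of order $O(m^{19})$, an $F$-algebra homomorphism $\chi:\mathcal A\to F$, and matrices $M_{\alpha,i}\in\mathcal A$ for $\alpha\in F$ and $0\le i\le3$, with the following properties.*

(a) $\chi(M_{\alpha,i})=\alpha^i$.

(b) *Each of the two families of maps $\mathcal A^4\to\mathcal A$, indexed by $\alpha\in F$,*

$$(Y_0,\dots,Y_3)\mapsto\sum_iM_{\alpha,i}Y_i\qquad\text{and}\qquad(Y_0,\dots,Y_3)\mapsto\sum_iY_iM_{\alpha,i},$$

*is $(2^{m^{18}},2^{-2m/3})$-lossless.*

*These objects can be constructed deterministically in time $2^{O(m^{39})}$.*

The proof uses two lemmas. The first is a union bound.

**LEMMA 4.2.** *Let $(N_\alpha)$ be a $(K,\eta)$-lossless family on $\Sigma_0$. Let $(\pi_\alpha)$ be a family on $\Sigma$ with the same index set, and let $\rho_1,\dots,\rho_c:\Sigma\to\Sigma_0$ be fixed maps. Suppose that for each $\alpha$:*

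- *$\pi_\alpha(x)$ determines every $N_\alpha(\rho_j(x))$;*
- *$\pi_\alpha(x),\rho_1(x),\dots,\rho_c(x)$ together determine $x$.*

*Then $(\pi_\alpha)$ is $(K,c\eta)$-lossless.*

*Proof.* Given $\mu$, choose sets $I^j_\alpha$ for the image of $\mu$ under $\rho_j$. Take $I_\alpha=\bigcap_j\rho_j^{-1}(I_\alpha^j)$. □

The second lemma is the expander theorem of Guruswami, Umans, and Vadhan [GUV09], in the linear form pointed out by Cheraghchi [Ch09]. We include their argument to keep the paper self-contained.

**LEMMA 4.3.** *Let $d,g\ge1$ and $dg<q$. There is a $(2^g,dg/q)$-lossless family of $\mathrm{GF}(2)$-linear maps $N_\alpha:F^d\to F^g$, indexed by $\alpha\in F$.*

*Proof.* Identify $F^d$ with the polynomials $f\in F[x]$ of degree less than $d$. Fix an irreducible $P\in F[x]$ of degree $d$. Put $f_i=f^{2^i}\bmod P$ and

$$N_\alpha(f)=(f_0(\alpha),\dots,f_{g-1}(\alpha)).$$

These maps are $\mathrm{GF}(2)$-linear. We first show that for every set $\mathcal F$ of $j\le2^g$ polynomials,

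$$\sum_{\alpha}|N_\alpha(\mathcal F)|\ge(q-dg)\,j. \tag{4.1}$$

Suppose not. By counting coefficients, there is a nonzero polynomial

$$Q(x,y_0,\dots,y_{g-1})=\sum_{i<j}c_i(x)\,y_0^{i_0}\cdots y_{g-1}^{i_{g-1}},\qquad\deg c_i<q-dg,$$

that vanishes at all points $(\alpha,N_\alpha(f))$ with $\alpha\in F$ and $f\in\mathcal F$. Here $i_0,\dots,i_{g-1}$ are the binary digits of $i$. For $f\in\mathcal F$, the polynomial $Q(x,f_0(x),\dots,f_{g-1}(x))$ has degree less than $q$ and vanishes on $F$, so it is zero.

These identities persist when $Q$ is divided by a power of $P$. We may therefore assume that some $c_i$ is not divisible by $P$. Then $\sum_{i<j}c_iy^i$ is a nonzero polynomial of degree less than $j$ over the field $F[x]/(P)$, and all $j$ elements of $\mathcal F$ are roots of it. This contradiction proves (4.1).

Now list the support of a distribution $\mu$ in order of nonincreasing probability. Let $I_\alpha$ consist of the elements that do not collide under $N_\alpha$ with an earlier element. Let $\eta_i$ be the probability, over $\alpha$, that the $i$th element is outside $I_\alpha$. Applying (4.1) to the first $j$ elements gives $\eta_1+\dots+\eta_j\le j\,dg/q$ for every $j$. Summation by parts then yields $\mathbb E_\alpha\,\mu(F^d\setminus I_\alpha)\le dg/q$. □

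*Proof of Theorem* 4.1. Put $K=2^{m^{18}}$, $a=m^{19}$, and $b=5a$. Apply Lemma 4.3 with $g=m^{18}$ and $d=\lceil4(b+1)/m\rceil$, and restrict the maps to a binary subspace of dimension $4(b+1)$. We obtain binary $a\times4(b+1)$ matrices $N_\alpha$ that form a $(K,\eta)$-lossless family with $\eta=O(m^{36}2^{-m})$. We may assume that every $N_\alpha$ has full row rank, since replacing a dependent row can only shrink the kernel.

For an invertible binary matrix $\Theta$, write

$$N_\alpha\Theta=[\,H_{\alpha,0}\ \ w_{\alpha,0}\ \ H_{\alpha,1}\ \ w_{\alpha,1}\ \ H_{\alpha,2}\ \ w_{\alpha,2}\ \ H_{\alpha,3}\ \ w_{\alpha,3}\,],$$

where each $H_{\alpha,i}$ is an $a\times b$ matrix and each $w_{\alpha,i}$ is a column. The family $(N_\alpha\Theta)$ is still $(K,\eta)$-lossless. We choose $\Theta$ so that

$$\text{for every }\alpha,\text{ the }4a\text{ rows of }H_{\alpha,0},\dots,H_{\alpha,3}\text{ are linearly independent.} \tag{4.2}$$

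To see that this is possible, take $\Theta$ uniformly at random. Then $N_\alpha\Theta$ is uniform among the matrices of full row rank. For a uniform matrix with no rank restriction, the $4a$ rows in question are dependent with probability at most $2^{4a-b}=2^{-a}$. Their independence implies full row rank, so conditioning on full row rank does not increase this probability. Since $q2^{-a}<1$, a suitable $\Theta$ exists. Both $\Theta$ and the irreducible polynomial in Lemma 4.3 can be found by exhaustive search within the stated time.

From now on regard the binary matrices as matrices over $F$. Property (4.2) remains true over $F$. With $H=H_{\alpha,i}$ and $w=w_{\alpha,i}$, define

$$M_{\alpha,i}=\begin{pmatrix}0&H&w&0&0\\H^{\mathsf T}&0&0&0&0\\0&0&\alpha^i&w^{\mathsf T}&0\\0&0&0&0&H\\0&0&0&H^{\mathsf T}&0\end{pmatrix},$$

where the blocks have sizes $a,b,1,a,b$. Let $\mathcal A$ consist of all matrices over $F$ that are block upper triangular for the coarser partition into sizes $a+b$, $1$, $a+b$. Let $\chi$ be the central entry. Then $\chi$ is an algebra homomorphism, $M_{\alpha,i}\in\mathcal A$, and (a) holds.

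To prove (b), take four column vectors $\xi_i=(y_i,z_i,c_i,y'_i,z'_i)$, partitioned into the same five blocks. We omit $\alpha$ from the subscripts of $H$ and $w$. Blocks 1, 2, 4, and 5 of $\sum_iM_{\alpha,i}\xi_i$ are

$$\sum_i(H_iz_i+w_ic_i),\qquad\sum_iH_i^{\mathsf T}y_i,\qquad\sum_iH_iz'_i,\qquad\sum_iH_i^{\mathsf T}y'_i.$$

The same blocks of $\sum_iM_{\alpha,i}^{\mathsf T}\xi_i$ are

$$\sum_iH_iz_i,\qquad\sum_iH_i^{\mathsf T}y_i,\qquad\sum_i(H_iz'_i+w_ic_i),\qquad\sum_iH_i^{\mathsf T}y'_i.$$

In both cases, blocks 2 and 5 determine all $y_i$ and $y_i'$, by (4.2). Blocks 1 and 4 are the images under $N_\alpha\Theta$ of two vectors in $F^{4(b+1)}$. These vectors do not depend on $\alpha$, and together they contain all $z_i$, $c_i$, and $z_i'$. Expanding them in a binary basis of $F$ gives $2m$ binary vectors, and $N_\alpha\Theta$ acts on each of these separately.

Apply this to every column of the $Y_i$ for the first family, and to every row for the second. By Lemma 4.2, both families are $(K,\eta')$-lossless with

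$$\eta'=2m(2a+2b+1)\eta=O(m^{56}2^{-m})\le2^{-2m/3}.\qquad\square$$

## 5. The reduction.

We start from graph 3-coloring, which is NP-complete. Let $G_0$ be a simple undirected graph with $n_0$ vertices. Choose a sufficiently large even $m=O(\log n_0)$ with $2^{m/2}\ge n_0$. After adding isolated vertices, we may assume that the vertex set of $G_0$ is $\{0,1\}^{m/2}$. Since $m$ is even, $F=\mathrm{GF}(2^m)$ contains three cube roots of unity, which will serve as the colors.

### 5.1. Algebraic certificates.

This subsection contains standard material, in the form that we need. The encoding and the test go back to [BFL91, FGLSS96]. The way of certifying that a polynomial vanishes on a cube is as in [BS08].

Write $x\in F^m$ as $(x',x'')$, with $m/2$ coordinates in each part. Let $\mathrm{EQ}$ and $\mathrm{ADJ}$ be the multilinear polynomials that agree on $\{0,1\}^m$ with the indicators of "$x'=x''$" and "$x'$ is adjacent to $x''$". Put $r=3m+2$. A vector

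$$\big(P',P'',(Q_{ij})_{i\le3,\,j\le m}\big)\in F^r$$

is *valid at $x$* if

$$\begin{aligned}(P')^3-1&=\textstyle\sum_jx_j(x_j-1)Q_{1j},\\ \mathrm{EQ}(x)\,(P'-P'')&=\textstyle\sum_jx_j(x_j-1)Q_{2j},\\ \mathrm{ADJ}(x)\,\big((P')^2+P'P''+(P'')^2\big)&=\textstyle\sum_jx_j(x_j-1)Q_{3j}.\end{aligned} \tag{5.1}$$

Call a polynomial map into $F^r$ *cubic* if every component has degree at most 3 in each variable. A *certificate* is a cubic map $f:F^m\to F^r$ such that $f(x)$ is valid at $x$ for all $x$, the component $P'$ depends only on $x'$, and the component $P''$ depends only on $x''$.

**LEMMA 5.1.** *The graph $G_0$ is 3-colorable if and only if a certificate exists.*

*Proof.* For cube roots of unity $\omega$ and $\omega'$, the expression $\omega^2+\omega\omega'+\omega'^2$ vanishes exactly when $\omega\ne\omega'$.

Given a proper coloring, let $P'(x')$ and $P''(x'')$ be two copies of its multilinear extension. The left sides of (5.1) then have degree at most 3 in each variable and vanish on $\{0,1\}^m$. Divide each of them successively by the polynomials $x_j(x_j-1)$. The quotients $Q_{ij}$ have degree at most 3 in each variable. The remainder is multilinear and vanishes on $\{0,1\}^m$, so it is zero.

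Conversely, the right sides of (5.1) vanish on $\{0,1\}^m$. Hence, for any certificate, $P'$ and $P''$ define the same map from the vertices of $G_0$ to the cube roots of unity, and this map is a proper coloring. □

**LEMMA 5.2.** *Let $g,g_1,\dots,g_d:F^d\to F^r$. Suppose that $g_j$ has degree at most 3 on every line parallel to the $j$th axis. If*

$$\tau=\sum_{j=1}^d\Pr_x[g(x)\ne g_j(x)]+\frac{3d}q\le\frac1{30},$$

*then $\Pr_x[g(x)\ne f(x)]\le2\tau$ for some cubic map $f$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let

$$\sigma(\alpha)=\sum_{j\le d}\Pr[g\ne g_j\mid x_d=\alpha],$$

and let $\sigma\le1/30$ be the mean of $\sigma(\alpha)$. The four smallest values of $\sigma(\alpha)$ are at most $\sigma q/(q-3)\le\sigma+3/q$. On each of the four corresponding slices $x_d=\alpha$, the induction hypothesis gives a cubic map that differs from $g$ on at most a $2\tau$ fraction of the slice. Interpolate these four maps in $x_d$ to obtain a cubic map $f$.

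On each of the four slices, $f$ differs from $g_d$ on at most a $3\tau$ fraction of the points. Hence $f=g_d$ on all but a $12\tau$ fraction of the lines in direction $d$. It follows that

$$\beta=\Pr[g\ne f]\le13\tau<1/2.$$

To improve this bound, let $\xi$ be the indicator of $g\ne f$. On a line in direction $j$, the maps $g_j$ and $f$ either coincide or agree in at most three points. Thus $\xi$ differs from some 0–1 function $\xi_j$ that does not depend on $x_j$ with probability at most $\Pr[g\ne g_j]+3/q$. The Efron–Stein inequality gives

$$\beta(1-\beta)=\operatorname{Var}\xi\le\sum_j\mathbb E(\xi-\xi_j)^2\le\tau.$$

Since $\beta<1/2$, we conclude that $\beta\le2\tau$. □

### 5.2. The instance Λ.

Coordinate indices are now taken modulo $m$. Let $L$ be the set of axis-parallel lines in $F^m$, and let $R=\{1,\dots,m\}\times F^m$. Join a line $\ell$ in direction $j$ to $(j,x)$ and to $(j+1,x)$, for every $x\in\ell$. The left degree is $2q$. The right degree is 2, since $(j,x)$ is joined to the lines through $x$ in directions $j$ and $j-1$.

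Take $\mathcal A$, $\chi$, and $M_{\alpha,i}$ from Theorem 4.1, and let $\Gamma=\mathcal A^r$. The map $\chi$ and multiplication by a matrix act on $\mathcal A^r$ componentwise. A quadruple $Y=(Y_0,\dots,Y_3)\in\Gamma^4$ defines a curve

$$f_Y(\alpha)=\sum_{i=0}^3\chi(Y_i)\,\alpha^i\in F^r.$$

For a line $\ell$ in direction $j$, let $\Sigma_\ell$ consist of the quadruples $Y$ with the following two properties.

- The vector $f_Y(x_j)$ is valid at $x$ for every $x\in\ell$.
- If $j\le m/2$, then the $P''$-component of $f_Y$ is constant. If $j>m/2$, then its $P'$-component is constant.

The projections are

$$\pi_e(Y)=\begin{cases}\sum_iM_{x_j,i}\,Y_i&\text{if $e$ joins $\ell$ to }(j,x),\\[2pt] \sum_iY_i\,M_{x_j,i}&\text{if $e$ joins $\ell$ to }(j+1,x).\end{cases} \tag{5.2}$$

In both cases Theorem 4.1(a) gives

$$\chi(\pi_e(Y))=f_Y(x_j). \tag{5.3}$$

The proof of Theorem 5.3 below exhibits an element of every $\Sigma_\ell$ when $G_0$ is 3-colorable. So if some $\Sigma_\ell$ is empty, the reduction stops and reports that $G_0$ is not 3-colorable. We assume from now on that this does not happen.

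### 5.3. Analysis.

**THEOREM 5.3.** *The instance $\Lambda$ satisfies the size, mixing, and lossless conditions, and it can be constructed in time $2^{O(m^{40})}$. It is satisfiable if $G_0$ is 3-colorable, and it is far otherwise.*

*Proof. Size.* We have $|L|=mq^{m-1}\le2^{m^2}$. A label consists of $O(m)$ matrices, each with $O(m^{38})$ entries of $m$ bits. All labels can be enumerated and tested within the stated time.

*Losslessness.* The edges at a line split into the two families in (5.2), each indexed by $x_j\in F$. Apply Theorem 4.1(b) and Lemma 4.2 to the $r$ components. Each family is lossless for lists of size $2^{m^{18}}$, with error at most $r2^{-2m/3}\le2^{-m/2}$. Hence so is their union.

*Mixing.* Let $\gamma=\mathbb E_{\ell v\in E}|\Phi(\ell)-\Psi(v)|$. Let $\Phi_j(x)$ be the value of $\Phi$ on the line through $x$ in direction $j$. Comparing the two edges at each right vertex gives

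$$\sum_j\mathbb E_x|\Phi_j(x)-\Phi_{j+1}(x)|\le2m\gamma.$$

So $\mathbb E|\Phi_1-\Phi_j|\le2m\gamma$ for all $j$. Since $\Phi_j$ does not depend on $x_j$, resampling $x_j$ changes $\Phi_1$ by at most $4m\gamma$ on average. Resampling all coordinates therefore changes it by at most $4m^2\gamma$ on average. For independent uniform $\ell,\ell'\in L$ we obtain

$$\mathbb E|\Phi(\ell)-\Phi(\ell')|\le4m^2\gamma+4m\gamma\le8m^2\gamma,$$

which implies (2.1).

*The colorable case.* By Lemma 5.1 there is a certificate

$$f(x)=\sum_{I=(i_1,\dots,i_m)\in\{0,1,2,3\}^m}f_I\,x_1^{i_1}\cdots x_m^{i_m},\qquad f_I\in F^r.$$

For a matrix $M$, let $f_IM\in\mathcal A^r$ be the corresponding tuple of scalar multiples of $M$. Label the right vertex $(j,x)$ by

$$\sum_If_I\,M_{x_j,i_j}M_{x_{j+1},i_{j+1}}\cdots M_{x_{j-1},i_{j-1}},$$

where the $m$ factors appear in cyclic order, starting from $j$. Label the line through $x$ in direction $j$ by the quadruple

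$$Y_i=\sum_{I:\,i_j=i}f_I\,M_{x_{j+1},i_{j+1}}\cdots M_{x_{j-1},i_{j-1}},\qquad i=0,\dots,3.$$

These products have $m-1$ factors and do not involve $x_j$, so the label is well defined. Since $\chi$ is a homomorphism, $f_Y$ is the restriction of $f$ to the line. Thus $Y\in\Sigma_\ell$.

Inserting the missing factor on the left gives the label of $(j,x)$. Inserting it on the right gives the label of $(j+1,x)$. By (5.2), every edge is satisfied.

*The noncolorable case.* Suppose that some labeling violates less than an $m^{-5/2}$ fraction of the edges. We show that a certificate exists.

Put $g_j(x)=f_Y(x_j)$, where $Y$ is the label of the line through $x$ in direction $j$. If both edges at $(j+1,x)$ are satisfied, then $g_j(x)=g_{j+1}(x)$ by (5.3). There are $2mq^m$ edges, so

$$\sum_j\Pr[g_j\ne g_{j+1}]\le2m^{-3/2},\qquad\text{and hence}\qquad\sum_j\Pr[g_1\ne g_j]\le2m^{-1/2}.$$

Lemma 5.2, applied with $g=g_1$, gives a cubic map $f$ with $\Pr[f\ne g_j]=O(m^{-1/2})$ for every $j$.

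The vector $g_1(x)$ is valid at $x$ for every $x$. So $f$ satisfies the equations (5.1) at more than half of the points of $F^m$. After substituting $f$, these equations have total degree at most $9m<q/2$. By the Schwartz–Zippel lemma they hold identically.

Now let $j>m/2$, and let $\tilde x$ be obtained from a random $x$ by resampling $x_j$. The $P'$-component of $g_j$ takes the same value at $x$ and $\tilde x$. Hence the $P'$-component of $f$ does so with probability $1-O(m^{-1/2})$. By the Schwartz–Zippel lemma again, this component does not depend on $x_j$. In the same way, the $P''$-component of $f$ does not depend on $x_j$ for $j\le m/2$.

Thus $f$ is a certificate, and $G_0$ is 3-colorable by Lemma 5.1. □

*Proof of Theorem* 1.1. Given $G_0$, construct $\Lambda$, and then construct $G$, $p$, and $C$ as in section 3. This takes time $2^{O(m^{56})}$, which is quasi-polynomial in $n_0$. The graph $G$ has the form stated in the theorem.

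The number $n$ of vertices of $G$ satisfies $m\le\log n=O(m^{56})$. Thus $(\log n)^{1/60}=o(m)$, and

$$2^{-(\log n)^{1/60}}\ge2\cdot2^{-m/3}=2\varepsilon.$$

Run the supposed approximation algorithm on $(G,p)$. If $G_0$ is 3-colorable, then by Theorems 5.3 and 3.2(a) it returns a cut with at least

$$(1/2+2\varepsilon)(2-2\varepsilon)\,C>(1+2\varepsilon)\,C$$

arcs. If $G_0$ is not 3-colorable, then by Theorems 5.3 and 3.2(b) no set of at most $p$ vertices gives a cut with more than $(1+2\varepsilon)C$ arcs. Both statements apply under either constraint, $|X|=p$ or $|X|\le p$.

The algorithm therefore decides 3-colorability. Its running time is quasi-polynomial in $n$, and hence in $n_0$. This gives $\mathrm{NP}\subseteq\mathrm{QP}$. □

## REFERENCES

[AHS01] A. Ageev, R. Hassin, and M. Sviridenko, *A 0.5-approximation algorithm for MAX DICUT with given sizes of parts*, SIAM J. Discrete Math., 14 (2001), pp. 246–255.

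[AS99] A. A. Ageev and M. I. Sviridenko, *Approximation algorithms for maximum coverage and max cut with given sizes of parts*, in Proceedings of IPCO, Lecture Notes in Comput. Sci. 1610, Springer-Verlag, 1999, pp. 17–30.

[AS19] P. Austrin and A. Stanković, *Global cardinality constraints make approximating some Max-2-CSPs harder*, in Proceedings of APPROX/RANDOM, 2019; arXiv:1907.04165.

[BFL91] L. Babai, L. Fortnow, and C. Lund, *Non-deterministic exponential time has two-prover interactive protocols*, Comput. Complexity, 1 (1991), pp. 3–40.

[BS08] E. Ben-Sasson and M. Sudan, *Short PCPs with polylog query complexity*, SIAM J. Comput., 38 (2008), pp. 551–607.

[BHPZ23] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, *Separating MAX 2-AND, MAX DI-CUT and MAX CUT*, in Proceedings of FOCS, 2023.

[Ch09] M. Cheraghchi, *Capacity Achieving Codes from Randomness Condensers*, arXiv:0901.1866, 2009.

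[CDGT22] J. Chuzhoy, M. Dalirrooyfard, V. Grinberg, and Z. Tan, *A New Conjecture on Hardness of Low-Degree 2-CSP's with Implications to Hardness of Densest k-Subgraph and Other Problems*, arXiv:2211.05906, 2022.

[DS14] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proceedings of STOC, 2014, pp. 624–633.

[FGLSS96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, J. ACM, 43 (1996), pp. 268–292.

[FL92] U. Feige and L. Lovász, *Two-prover one-round proof systems: Their power and their problems*, in Proceedings of STOC, 1992, pp. 733–744.

[GSV99] O. Goldreich, A. Sahai, and S. Vadhan, *Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK*, in Proceedings of CRYPTO, 1999, pp. 467–484.

[GUV09] V. Guruswami, C. Umans, and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM, 56 (2009), article 20.

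[ILL89] R. Impagliazzo, L. A. Levin, and M. Luby, *Pseudo-random generation from one-way functions*, in Proceedings of STOC, 1989, pp. 12–24.

[Kh06] S. Khot, *Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique*, SIAM J. Comput., 36 (2006), pp. 1025–1071.

[Ma17] P. Manurangsi, *Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph*, in Proceedings of STOC, 2017; revised version, arXiv:1611.05991.

[Op26] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, 2026.

[RS10] P. Raghavendra and D. Steurer, *Graph expansion and the unique games conjecture*, in Proceedings of STOC, 2010, pp. 755–764.

[RT12] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proceedings of SODA, 2012; arXiv:1110.1064.
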